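# Dilation and the Likelihood Principle: When Robust Credible Regions Have Frequentist Coverage

Claude

*Autonomous unpublished manuscript*

Credible regions that resist dilation in the ε-contamination model have the form of inverted Jeffreys tests. We explain this coincidence. Suppose that the parameter space is a locally compact, separable metric space and that likelihoods are continuous and vanish at infinity. Then a rule that obeys the likelihood principle has frequentist coverage in every experiment if and only if its regions contain inverted Jeffreys tests. For closed regions this is equivalent, up to sharp constants, to a lower bound on posterior probability over a class of priors that gives every parameter value a fixed positive upper probability. In smooth finite-dimensional models we then attach a Jeffreys alternative to each symmetric contamination class. Dilation immune likelihood regions are forced to cover the true parameter eventually if and only if this alternative is proper. The resulting integral test is the same in all such models.

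**1. Introduction.** It is often said that a statistician must choose between the likelihood principle and guaranteed error rates. The principle requires that outcomes with proportional likelihood functions lead to the same inference, whatever experiments produced them (Birnbaum 1962). Error rates depend on the experiment, and in particular on when sampling stops. Armitage (1961) made the conflict vivid: someone who samples a normal population until the usual credible interval misses the true mean is certain to succeed. Kadane, Schervish, and Seidenfeld (1996) examine such foregone conclusions from a Bayesian standpoint.

The usual intervals have a second defect, which seems unrelated to stopping. Let $M$ be a set of priors, and let $\underline P(A\mid\text{data})$ be the infimum of the posterior probability of $A$ over $M$. Herron, Seidenfeld, and Wasserman (1997), hereafter HSW, say that regions $A_n$ *asymptotically dilate* when this lower probability tends to 0 with the sample size $n$. We call the regions *dilation immune* when its limit inferior is positive, which is slightly stronger than their usage. Consider the class

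$$M=\{(1-\varepsilon)\mu+\varepsilon Q;\ Q\in\mathcal S\},\qquad 0<\varepsilon<1. \tag{1}$$

When $\mathcal S$ contains all probabilities, this is the ε-contamination model. Drawing on Pericchi and Walley (1991), HSW note that intervals for a normal mean of half-width $\{(C+k\log n)/n\}^{1/2}$ are then immune only for $k\ge1$.

They also observe that intervals of this form come from the tests of Jeffreys (1961). A *Jeffreys test* of the value $\theta$ uses a prior $\pi_\theta$, the *alternative*, and rejects when the Bayes factor $\int L\,d\pi_\theta/L(\theta)$ is large. Here $L$ is the likelihood function. HSW end by calling for further study of the slow shrinkage that the two constructions share.

Part of the explanation is known. The values not rejected by Jeffreys tests form a *confidence sequence*: with high probability they include the true value at all sample sizes at once (Robbins 1970; see also Kerridge 1963, Pace and Salvan 2020). Walley (2002) showed that contamination classes give inferences that obey the likelihood principle and have frequentist error bounds.

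Two questions remain. Are there other ways to reconcile the likelihood principle with error rates? And what happens when $\mathcal S$ contains no point masses, as in §6 of HSW, so that the known argument does not apply? Our answers are as follows.

(a) Under the topological assumptions of §2, every rule that depends only on the likelihood and has coverage $1-\alpha$ in all experiments contains the inversion of Jeffreys tests with threshold $1/\alpha$ (Theorem 2.1).

(b) If its regions are closed, such a rule is also a robust Bayesian rule. It is dilation immune for a class of priors that generalizes the ε-contamination model, and we find the sharp constants in both directions (Theorem 2.2).

(c) In the smooth models of §3, let $\mathcal S$ be symmetric, and let $\Phi(t)$ be the largest probability it gives to a set of $\mu$-measure $t$. Dilation immune likelihood regions must eventually cover the truth, almost surely, if and only if

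$$I(\mathcal S)=\int_0^1\frac{1+\log\{\Phi(t)/t\}}{\Phi(t)}\,dt<\infty. \tag{2}$$

In that case they are exactly the likelihood regions that eventually contain inverted Jeffreys tests, for an explicit alternative built from $\Phi$ (Theorem 3.2).

Some of the methods have precedents. Separation arguments were used by Pierce (1973), Heath and Sudderth (1978), and Müller and Norets (2016) to extract a prior from immunity to betting within one experiment. We start instead from ordinary coverage across experiments. Ramdas, Ruf, Larsson, and Koolen (2020) show that admissible confidence sequences in a fixed experiment come from nonnegative martingales, but those martingales need not be functions of the likelihood. The link between mixing priors and iterated logarithm boundaries is due to Robbins and Siegmund (1970) and is developed by Sato, Miyabe, and Takemura (2018). What (c) adds is the link between both of these and classes of priors.

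Section 2 treats arbitrary experiments, §3 treats symmetric classes, and §4 concludes. Appendix 1 states the published results that we use, and Appendix 2 gives the proofs.

**2. Likelihood Rules.** Let $\Theta$ be a locally compact, separable metric space. Let $\mathcal L$ be a collection of nonzero, nonnegative, continuous functions on $\Theta$ that vanish at infinity, closed under multiplication by positive constants. When $\Theta$ is compact, the condition at infinity is void.

A *likelihood rule* assigns a region $R(L)\subset\Theta$ to each $L\in\mathcal L$, with $R(cL)=R(L)$ for $c>0$. For a likelihood outside $\mathcal L$ it reports $\Theta$. Thus a rule may be designed for one family only, such as the normal likelihoods.

A *finite experiment* is a list of nonnegative measurable functions $p_1,\dots,p_k$ on $\Theta$ with sum 1, giving the probabilities of its outcomes. Say that $R$ is *valid at level* $\alpha$ if, for every finite experiment and every $\theta$,

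$$\sum_{i:\ \theta\notin R(p_i)}p_i(\theta)\le\alpha .$$

A *sequential experiment* is a sequence of observations whose first $n$ terms have a density that is jointly measurable in the data and the parameter. The design may be adaptive. We write $L_n$ for the likelihood after $n$ observations.

*2.1 Valid Rules and Jeffreys Tests.*

THEOREM 2.1: *For $0<\alpha<1$ the following are equivalent.*

*(i) $R$ is valid at level $\alpha$.*

*(ii) In every sequential experiment and under every $\theta$, the outer probability that $\theta\notin R(L_n)$ for some $n$ is at most $\alpha$.*

*(iii) For every $\theta$ there is a prior $\pi_\theta$ such that, for all $L\in\mathcal L$,*

$$\theta\notin R(L)\quad\text{implies}\quad L(\theta)\le\alpha\int L\,d\pi_\theta .$$

That (iii) implies (ii) is the known direction. The converse says that the Bayes factor loses nothing: every valid likelihood rule can be replaced by inverted Jeffreys tests without enlarging any region or raising the level. The alternative $\pi_\theta$ does not depend on the experiment.

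REMARK: The experiments needed in (i) are not exotic. Let $\Theta=\mathbb R^d$, and take normal likelihoods $L_i(\theta)=c_i\exp(-n_i|\theta-x_i|^2/2)$ with $\sum L_i\le1$. For $N>\max n_i$, put $1/m_i=1/n_i-1/N$ and

$$K_i(x)=c_i(m_i/n_i)^{d/2}\exp(-m_i|x-x_i|^2/2).$$

If $\bar X_N\sim N(\theta,N^{-1}\mathrm{Id})$, then $E_\theta K_i(\bar X_N)=L_i(\theta)$, and $K_i\to L_i$ uniformly as $N\to\infty$. So, given $\delta>0$ and large $N$, one may report category $i$ with probability $(1-\delta)K_i(\bar X_N)$. Validity under randomized grouping of a sample mean therefore implies all of (i).

Validity under stopping rules alone is weaker. Reporting the usual 95% interval at one prescribed sample size, and $\Theta$ at all others, is safe under any stopping rule. It violates (iii), which forces $R(L)\supset\{L>\alpha\max L\}$.

*2.2 Valid Rules and Dilation.* Suppose now that every $R(L)$ is closed. Say that $R$ *has odds at most $\kappa$ under $M$* if

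$$\int_{\Theta\setminus R(L)}L\,dP\le\kappa\int_{R(L)}L\,dP\qquad\text{for all }L\in\mathcal L,\ P\in M. \tag{3}$$

Every posterior that is defined then gives $R(L)$ probability at least $1/(1+\kappa)$. Such a rule is dilation immune in every experiment.

THEOREM 2.2: *Let $0<\alpha<1$ and $0<\varepsilon<1$.*

*(a) If $R$ is valid at level $\alpha$, there is a convex class $M$ under which $R$ has odds at most*

$$\kappa=\frac{\alpha}{(1-\alpha)(1-\varepsilon)},$$

*and which contains, for every probability $Q$, a prior of the form $(1-\varepsilon)\mu_Q+\varepsilon Q$ with $\mu_Q$ a probability.*

*(b) If $R$ has odds at most $\kappa$ under a class with $\sup_{P\in M}P(\{\theta\})\ge\varepsilon$ for every $\theta$, then $R$ is valid at level $\kappa(1-\varepsilon)/\varepsilon$.*

*(c) The constant in (a) cannot be lowered. Neither can the constant in (b), when it is at most 1.*

Part (b) is the argument behind Walley's result. The class in (a) satisfies its hypothesis, and the round trip turns $\alpha$ into $\alpha/\{\varepsilon(1-\alpha)\}$. For small $\alpha$ and $\varepsilon$ near 1, almost nothing is lost.

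The class in (a) differs from an ε-contamination class only in that its base $\mu_Q$ may depend on the contaminant. If one alternative $\pi$ serves for all $\theta$ in Theorem 2.1(iii), we may take $\mu_Q=\pi$. Indeed, for $P=(1-\varepsilon)\pi+\varepsilon Q$, the left side of (3) is at most $\alpha\int L\,d\pi$, while $\int_{R(L)}L\,dP\ge(1-\varepsilon)(1-\alpha)\int L\,d\pi$. This is the case that HSW noticed.

COROLLARY 2.3: *If $\Theta$ is compact and $R$ has closed regions and is valid at level $\alpha$, there is a single prior under which $R(L)$ has posterior probability at least $1-\alpha$ for every $L\in\mathcal L$ whose posterior is defined.*

**3. Symmetric Classes.** Theorem 2.2(b) depends on priors with atoms. We now ask how much imprecision is needed, without atoms, to withstand optional stopping in a given model.

Let $\Theta\subset\mathbb R^d$ be compact and convex, with the true value $\theta$ in its interior. The observations are i.i.d. with positive, jointly measurable densities $p_u(x)$. We assume throughout this section:

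(R1) Distinct values $u\in\Theta$ give distinct distributions.

(R2) The function $\log p_u(x)$ is three times continuously differentiable in $u$. Its derivatives of orders 1 to 3 are bounded on $\Theta$ by a function of $x$ with finite third moment under $\theta$.

(R3) At $\theta$ the score has mean zero and a nonsingular covariance matrix $\Sigma$, equal to minus the expected Hessian.

These conditions cover minimal exponential families on compact convex sets interior to the natural parameter space. "Almost surely" refers to sampling under $\theta$.

The class $M$ is given by (1), where $\mu$ has a Lebesgue density bounded above and away from zero on $\Theta$. The set $\mathcal S$ is *symmetric* in the sense of Wasserman and Kadane (1992). That is, it is a nonempty set of densities with respect to $\mu$ that contains, along with $f$, every density having the same distribution under $\mu$. We also allow $\mathcal S$ to be the set of all probabilities.

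Let $\ell_n$ be the log likelihood and $\hat\theta_n$ a maximizer. Put

$$D_n(u)=\ell_n(\hat\theta_n)-\ell_n(u),\qquad B_n(y)=\{u\in\Theta;\ D_n(u)\le y\}.$$

The sets $B_n(y)$, $y>0$, are the *likelihood regions*. For a normal mean they are the intervals studied by HSW.

*3.1 The Dual Alternative.* For $t>0$ let

$$\Phi(t)=\sup\{Q(E);\ Q\in\mathcal S,\ \mu(E)\le t\},\qquad F(t)=\Phi(t)/t .$$

For symmetric $\mathcal S$ and $t\le1$, $\Phi(t)=\sup_f\int_0^tf^*$, where $f^*$ is the decreasing rearrangement of $f$. So $\Phi$ is nondecreasing, $F$ is nonincreasing, and $1\le F(t)\le1/t$ on $(0,1]$. Define

$$h(t)=1+\log F(t),\qquad g(t)=\frac1{\Phi(t/h(t))}\qquad(0<t\le1),$$

and $g(t)=1$ for $t>1$. The *dual alternative* to a value $\theta'$ is the measure

$$g(|u-\theta'|^d)\,\mu(du). \tag{4}$$

LEMMA 3.1: $\ I(\mathcal S)/4\le\int_0^1g(t)\,dt\le I(\mathcal S)$.

By polar coordinates, the dual alternatives to interior points are proper exactly when (2) holds. In that case, normalize (4) to a probability $\pi_{\theta'}$, and write

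$$BF_n(\theta')=\int e^{\ell_n(u)-\ell_n(\theta')}\,\pi_{\theta'}(du).$$

*3.2 The Integral Test.*

THEOREM 3.2: *Assume (R1)–(R3).*

*(a) Suppose that $I(\mathcal S)<\infty$. Almost surely, the following holds for every positive sequence $y_n$, which may depend on the data. The regions $B_n(y_n)$ are dilation immune if and only if there is $b>0$ such that, for all large $n$,*

$$B_n(y_n)\supset\{\theta';\ BF_n(\theta')<b\}. \tag{5}$$

*When they are dilation immune, they contain $\theta$ for all large $n$.*

*(b) Suppose that $I(\mathcal S)=\infty$. There is a nonrandom sequence $y_n$, depending only on $\mathcal S$ and $d$, such that almost surely $\underline P(B_n(y_n)\mid\mathrm{data})\to1$ and yet $\theta\notin B_n(y_n)$ for infinitely many $n$.*

The test (2) involves neither the model, nor $d$, nor $\varepsilon$. On one side of it, immunity to dilation protects against Armitage's experimenter from some sample size on. On the other side, he can still wait for a false report, even though the lower probability of the reports tends to 1.

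Four lemmas carry the proof. Let $O_n(y)$ be the supremum over $M$ of the posterior odds against $B_n(y)$. It is nonincreasing in $y$, and immunity means that $\limsup O_n(y_n)<\infty$. Put

$$w=(y/n)^{d/2},\qquad J_n(y)=n^{-d/2}e^yg(w).$$

Below, $c$ and $C$ are positive constants that do not depend on $n$, $y$, $\theta'$, or the data. We write $\asymp$ for equality up to such factors. Lemmas 3.3–3.5 hold almost surely for all large $n$, uniformly in $1\le y\le(\log n)^2$.

LEMMA 3.3: $\ O_n(y)\asymp n^{d/2}e^{-y}\Phi(w/y)=y^{d/2-1}e^{-y}F(w/y)$.

LEMMA 3.4: $\ |\log O_n(y)+\log J_n(y)|\le C+\tfrac12|\log O_n(y)|$.

LEMMA 3.5: *If $I(\mathcal S)<\infty$, there are constants $\eta_n\to0$ such that $cJ_n(y)\le BF_n(\theta')\le CJ_n(y)+\eta_n$ whenever $D_n(\theta')=y$.*

LEMMA 3.6: *If $y_n\ge1$ is nonrandom and nondecreasing and $\sum_ny_n^{d/2}e^{-y_n}/n=\infty$, then almost surely $D_n(\theta)>y_n$ infinitely often.*

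Theorem 3.2(a) has a converse. Among likelihood regions with nondecreasing thresholds, eventual coverage always has a robust Bayesian explanation.

THEOREM 3.7: *Assume (R1)–(R3), and let $y_n\ge1$ be nonrandom and nondecreasing. The regions $B_n(y_n)$ almost surely contain $\theta$ for all large $n$ if and only if they are almost surely dilation immune for some symmetric $\mathcal S$ with $I(\mathcal S)<\infty$.*

*3.3 Examples.* For the ε-contamination model, $\Phi=1$ and $g=1$, so the dual alternative is $\mu$ itself. By Lemma 3.3, immunity requires $y_n\ge(d/2)\log n-C$. For $d=1$ this is Proposition 5 of HSW.

Section 6 of HSW takes $\mathcal S$ to be the rearrangements of $(1-a)t^{-a}$, with $0<a<1$. Here $\Phi(t)=t^{1-a}$, and Lemma 3.3 recovers their Theorem 6.6. The test (2) is passed. For $d=1$ the dual alternative has density of order $\{\log(1/r)/r\}^{1-a}$ at a small distance $r$ from the null value. So their intermediate rates are Jeffreys rates too.

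Uniformly bounded classes fail the test. These include a single prior, which is Armitage's case. The threshold lies far below any power singularity. For the rearrangements of a density with

$$f^*(t)\asymp\log(1/t)\,\{\log\log(1/t)\}^{\beta}\qquad(t\to0),$$

the test is passed if and only if $\beta>2$.

**4. Concluding Remarks.**

*4.1 Summary.* In the setting of §2, three demands on a likelihood rule with closed regions coincide, up to the constants of Theorem 2.2. They are frequentist coverage in all experiments, containment of inverted Jeffreys tests, and bounded posterior odds under a class that gives each parameter value upper probability at least $\varepsilon$. In the smooth models of §3, an asymptotic form of the equivalence survives without atoms exactly when (2) holds.

*4.2 Open Questions.* The coverage in §3 is eventual and pointwise in $\theta$. We have not obtained finite-sample error bounds for symmetric classes. For classes that are not symmetric, one would expect a criterion local to $\theta$, and we do not know its form. Finally, §2 uses local compactness to obtain countably additive priors. It would be useful to know what replaces it in nonparametric problems.

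## APPENDIXES

### Appendix 1. Published Results Used

**(M)** *Minimax theorem* (Fan 1953). Let $\mathcal G$ be a convex set of real, affine, lower semicontinuous functions on a compact convex set. If each member of $\mathcal G$ is nonpositive somewhere, then all are nonpositive at a common point.

**(V)** *Ville's inequality* (Ville 1939). A nonnegative supermartingale with initial value $a$ ever reaches $b$ with probability at most $a/b$.

**(K)** *Kolmogorov's test* (Itô and McKean 1965, §4.12). Let $W$ be standard Brownian motion in $\mathbb R^d$, and let $\psi$ be positive and nondecreasing. If $\int^\infty\psi(t)^de^{-\psi(t)^2/2}\,dt/t=\infty$, then almost surely $|W(t)|>\sqrt t\,\psi(t)$ for arbitrarily large $t$.

**(S)** *Strong approximation* (Berkes and Philipp 1979; Einmahl 1987). Let $S_n$ be the partial sums of i.i.d. vectors with mean zero, identity covariance, and finite third moment. On a suitable probability space, $|S_n-W(n)|=O(n^{1/2-\eta})$ almost surely for some $\eta>0$.

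### Appendix 2. Proofs

PROOF OF THEOREM 2.1:

Let $\mathcal X$ be the set of Borel measures on $\Theta$ of total mass at most 1. It is convex, and it is compact in the weak* topology given by the continuous functions vanishing at infinity. For $L_1,\dots,L_k\in\mathcal L$, put

$$\Lambda=\sum_iL_i,\qquad\Gamma=\sum_iL_i\,1_{\Theta\setminus R(L_i)}.$$

The function $\Lambda$ attains its maximum. The functions $L_i/\max\Lambda$, together with $1-\Lambda/\max\Lambda$, form a finite experiment. Hence (i) implies

$$\Gamma(\theta)\le\alpha\max\Lambda\qquad\text{for all }\theta. \tag{6}$$

(i) implies (iii). Fix $\theta$. Consider the functions $m\mapsto\Lambda(\theta)-\alpha\int\Lambda\,dm$ on $\mathcal X$, taken over all finite lists in which every $L_i$ has $\theta\notin R(L_i)$. They are continuous and affine. They form a convex set because $\mathcal L$ and $R$ are invariant under scaling.

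For these lists $\Gamma(\theta)=\Lambda(\theta)$. By (6), each function is nonpositive at the point mass on a maximizer of $\Lambda$. By (M), one $m\in\mathcal X$ satisfies $L(\theta)\le\alpha\int L\,dm$ for every $L$ with $\theta\notin R(L)$. Add mass to $m$, if necessary, to obtain a probability $\pi_\theta$.

(iii) implies (ii). Under $\theta$, the ratio $\int L_n\,d\pi_\theta/L_n(\theta)$ is a nonnegative supermartingale with initial value 1. It is at least $1/\alpha$ whenever $\theta\notin R(L_n)$. Apply (V).

Finally, (i) is a special case of (ii). □

PROOF OF THEOREM 2.2:

(a) Let $M$ be the set of all probabilities that satisfy (3) with the stated $\kappa$. It is convex. Fix $Q$, and for each finite list from $\mathcal L$ consider

$$m\mapsto\int\{\Gamma-\kappa(\Lambda-\Gamma)\}\,d\{\varepsilon Q+(1-\varepsilon)m\},\qquad m\in\mathcal X. \tag{7}$$

These functions are affine and form a convex set. Since the regions are closed, $\Gamma$ is nonnegative and lower semicontinuous. It is therefore an increasing limit of continuous functions with compact support, and so (7) is lower semicontinuous in $m$.

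Scale the list so that $\max\Lambda=1$. By (6), the integrand is at most $\alpha$ everywhere. At a maximizer of $\Lambda$ it is at most $\alpha-\kappa(1-\alpha)$. With $m$ the point mass there, (7) is at most

$$\varepsilon\alpha+(1-\varepsilon)\{\alpha-\kappa(1-\alpha)\}=0 .$$

By (M), one $m$ makes all the functions (7) nonpositive. Taking lists of length one, we see that $\varepsilon Q+(1-\varepsilon)m$ satisfies (3). Its total mass lies in $[\varepsilon,1]$. Normalizing gives $P\in M$ with $P\ge\varepsilon Q$. Put $\mu_Q=(P-\varepsilon Q)/(1-\varepsilon)$.

(b) Fix $\theta$ and $P\in M$ with $p=P(\{\theta\})>0$. If $\theta\notin R(L)$, then (3) gives

$$pL(\theta)\le\kappa\int_{\Theta\setminus\{\theta\}}L\,dP .$$

Sum this over the outcomes of a finite experiment at which $\theta$ is excluded. Their total probability under $\theta$ is at most $\kappa(1-p)/p$. Now let $p$ approach its supremum, which is at least $\varepsilon$.

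(c) For (a), let $\Theta=\{0,1,2,\dots\}$, and exclude $k$ when $L(k)\le\alpha L(k+1)$. This rule is valid at level $\alpha$ by Theorem 2.1. Suppose that $P(\{0\})\ge\varepsilon$ and that $P$ satisfies (3) for some $\kappa>0$.

The likelihood $L(k)=\alpha^{-k}1_{k\le N}$ has region $\{N\}$. Writing $T_N=\sum_{k\le N}\alpha^{-k}P(\{k\})$, we get $T_N\ge(1+1/\kappa)T_{N-1}$. Hence

$$1=(1-\alpha)\sum_{N\ge0}\alpha^NT_N\ge(1-\alpha)\,\varepsilon\sum_{N\ge0}\{\alpha(1+1/\kappa)\}^N .$$

It follows that $(1-\alpha)\varepsilon\le1-\alpha-\alpha/\kappa$, that is, $\kappa\ge\alpha/\{(1-\alpha)(1-\varepsilon)\}$.

For (b), let $\Theta=\{0,1\}$, and let $M$ consist of the priors $(\varepsilon,1-\varepsilon)$ and $(0,1)$. Report $\{1\}$ if $\varepsilon L(0)\le\kappa(1-\varepsilon)L(1)$, and report $\Theta$ otherwise. Then (3) holds. An outcome with probability $\kappa(1-\varepsilon)/\varepsilon$ under 0 and probability 1 under 1 excludes 0. □

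PROOF OF COROLLARY 2.3:

Repeat the proof of Theorem 2.2(a) with $\varepsilon=0$, replacing $\mathcal X$ by the set of probabilities, which is now compact. The resulting prior has odds at most $\alpha/(1-\alpha)$. □

PRELIMINARIES FOR SECTION 3:

For $\lambda\ge1$ and $t>0$, the monotonicity of $\Phi$ and $F$ gives

$$\Phi(\lambda t)\le\lambda\Phi(t),\qquad F(t)\le F(t/\lambda)\le\lambda F(t). \tag{8}$$

For $t\le1$ it follows that $h(t/\lambda)\le h(t)+\log\lambda\le\lambda h(t)$. Since $t/h(t)$ increases, $g$ is nonincreasing, and for all $t>0$

$$1\le g(t/\lambda)\le\lambda^2g(t). \tag{9}$$

Write $\varphi(x)=(1+\log x)/x$, which decreases on $[1,\infty)$. Then $I(\mathcal S)=\int_0^1\varphi(F(t))\,dt/t$.

We also need the usual behavior of the likelihood. By the uniform strong law, $\{\ell_n(u)-\ell_n(\theta)\}/n$ converges uniformly to a continuous function that is negative for $u\ne\theta$. Hence $\hat\theta_n\to\theta$. The Hessian of $\ell_n/n$ also converges uniformly, and its limit is negative definite on a closed ball $U\subset\Theta$ about $\theta$.

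So almost surely, for large $n$, $D_n$ is convex on $U$, and throughout $\Theta$

$$D_n(u)\asymp n|u-\hat\theta_n|^2,\qquad|\nabla D_n(u)|\le Cn|u-\hat\theta_n|. \tag{10}$$

In particular,

$$\mu(D_n\le1)\asymp\int e^{-D_n}\,d\mu\asymp n^{-d/2}. \tag{11}$$

PROOF OF LEMMA 3.1:

By (8), $g(t)\le h(t)/\Phi(t)$, which gives the upper bound.

For the lower bound put $\tau=t/h(t)$. Since $h(t)\le1+\log(1/t)\le1/t$, we have $\tau\ge t^2$. Also $h(\tau)\le h(t)+\log h(t)\le2h(t)$. Therefore

$$g(t)=\frac{h(t)}{tF(\tau)}\ge\frac{\varphi(F(\tau))}{2t}\ge\frac{\varphi(F(t^2))}{2t}.$$

The last expression has integral $I(\mathcal S)/4$. □

PROOF OF LEMMA 3.3:

Let $T(s)=\{y<D_n\le y+s\}$. We first show that

$$\mu(T(s))\le C(1+s)^{d+1}w/y\quad(s>0),\qquad\mu(T(1))\ge cw/y. \tag{12}$$

By (10), the set $\{D_n\le2y\}$ lies inside $U$. Along a ray from $\hat\theta_n$, let $r(y)$ be the distance at which $D_n=y$. Then $r(y)\asymp\sqrt{y/n}$.

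For $s\le y$, convexity gives $r(y+s)\le(1+s/y)r(y)$. Polar coordinates then give $\mu(T(s))\le Csw/y$. For $s>y$, (10) gives $\mu(T(s))\le C(s/n)^{d/2}\le Cs^{1+d/2}w/y$. Finally, the gradient bound gives $r(y+1)-r(y)\ge c/\sqrt{ny}$, which yields the second half of (12).

Every $P\in M$ has $P(E)\le\Phi(t)$ when $\mu(E)\le t$. By (8) and (12),

$$\int_{D_n>y}e^{-D_n}\,dP=e^{-y}\int_0^\infty e^{-s}P(T(s))\,ds\le Ce^{-y}\Phi(w/y).$$

Since $P\ge(1-\varepsilon)\mu$ and $y\ge1$, (11) gives $\int_{B_n(y)}e^{-D_n}\,dP\ge cn^{-d/2}$. This proves the upper bound on $O_n(y)$.

For the lower bound, put $t=\mu(T(1))$ and choose a density $f\in\mathcal S$ with $\int_0^tf^*\ge\Phi(t)/2$. For large $n$, both $T(1)$ and $B_n(y)$ have measure below $1/2$. Rearrange $f$ so that it takes its largest values on $T(1)$ and its smallest on $B_n(y)$. Then $f\le f^*(1/2)\le2$ on $B_n(y)$. The corresponding $P\in M$ satisfies

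$$\int_{D_n>y}e^{-D_n}\,dP\ge\tfrac\varepsilon2e^{-y-1}\Phi(t)\ge ce^{-y}\Phi(w/y),\qquad\int_{B_n(y)}e^{-D_n}\,dP\le Cn^{-d/2}.\quad\square$$

PROOF OF LEMMA 3.4:

Abbreviate $O=O_n(y)$, $J=J_n(y)$, and $h=h(w)$. By Lemma 3.3, $OJ\asymp\Phi(w/y)/\Phi(w/h)$. So (8) gives

$$|\log O+\log J|\le C+|\log(y/h)|.$$

This settles the case $1/2\le y/h\le2$.

Otherwise put $m=\max(y,h)$, so that $|h-y|\ge m/2$. By Lemma 3.3 and (8), $|\log O-(h-y)|\le C+C\log y$. Hence $|\log O|\ge m/2-C-C\log m$. Since $y,h\ge1$, we conclude that

$$|\log(y/h)|\le\log m\le C'+\tfrac12|\log O|.\quad\square$$

PROOF OF LEMMA 3.5:

By Lemma 3.1, the total mass of (4) lies between 1 and $C$, uniformly in $\theta'$. So

$$BF_n(\theta')\asymp e^y\int e^{-D_n(u)}g(|u-\theta'|^d)\,\mu(du). \tag{13}$$

Put $\rho=|\theta'-\hat\theta_n|$. By (10), $\rho\asymp\sqrt{y/n}$ and $\rho^d\asymp w$. On $\{D_n\le1\}$ we have $|u-\theta'|\le C\rho$, so the factor $g$ is at least $cg(w)$ there. With (11), this gives the lower bound.

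For the upper bound, divide the integral into three parts.

Where $|u-\theta'|\ge\rho/2$, the factor $g$ is at most $Cg(w)$ by (9). By (11), the contribution is at most $CJ_n(y)$.

Where $\rho/(2y)\le|u-\theta'|<\rho/2$, we have $D_n(u)\ge cy$, and the factor $g$ is at most $Cy^{2d}g(w)$. This set has measure at most $Cw$. The contribution is at most $Cy^{3d}e^{-cy}J_n(y)\le C'J_n(y)$.

Where $|u-\theta'|<\rho/(2y)$, the gradient bound gives $|D_n(u)-y|\le Cn\rho^2/y\le C'$. The contribution is at most $C\int_0^{\rho^d}g$. This tends to 0 uniformly, because $\rho\le C\log n/\sqrt n$. □

PROOF OF LEMMA 3.6:

Let $s_n=\nabla\ell_n(\theta)$ and $\delta_n=(\log\log n/n)^{1/2}$. The law of the iterated logarithm gives $s_n=O(n\delta_n)$, and then (10) gives $\hat\theta_n-\theta=O(\delta_n)$. Apply the same law to the Hessian at $\theta$, and use the bound on third derivatives. The Hessian between $\theta$ and $\hat\theta_n$ is then $-n\{\Sigma+O(\delta_n)\}$. Taylor's theorem and (S) give, almost surely,

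$$2D_n(\theta)=|\Sigma^{-1/2}s_n|^2/n+O(\delta_n\log\log n)=|W(n)|^2/n+o(1).$$

The oscillation of $|W(t)|^2/t$ over $[n,n+1]$ also tends to 0 almost surely.

Set $\psi(t)^2=2y_{\lfloor t\rfloor}+2$. The integral in (K) diverges. Hence $2D_n(\theta)>2y_n+2-o(1)$ infinitely often. □

PROOF OF THEOREM 3.2:

(a) By Lemma 3.4, an upper bound on $O_n(y)$ gives a positive lower bound on $J_n(y)$, and conversely, uniformly in $1\le y\le(\log n)^2$.

We first dispose of the ends of this range. Since $g$ is monotone and integrable, $tg(t)\to0$ as $t\to0$, so $J_n(1)\to0$. Thus $O_n(1)\to\infty$, and by Lemma 3.5, $BF_n\to0$ uniformly on $\{D_n=1\}$. At the other end, Lemma 3.3 gives $O_n((\log n)^2-1)\to0$. Also (13) holds for every $\theta'$, so $g\ge1$ and (11) show that $BF_n\to\infty$ uniformly on $\{D_n>(\log n)^2\}$.

Suppose that $O_n(y_n)\le K$ for large $n$. Then $y_n>1$ for large $n$. If $\theta'\notin B_n(y_n)$ and $y=D_n(\theta')$, then $y>1$ and $O_n(y)\le K$. By Lemmas 3.4 and 3.5, or by the preceding paragraph when $y>(\log n)^2$, $BF_n(\theta')$ is bounded below by a positive constant. This is (5).

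Conversely, suppose that (5) holds for large $n$. The points with $D_n=1$ then belong to $B_n(y_n)$, so $y_n\ge1$. For those $n$ with $y_n\ge(\log n)^2-1$, the odds $O_n(y_n)$ are bounded. For the other $n$, choose $\theta'$ with $D_n(\theta')=y_n+1$. By (5), $BF_n(\theta')\ge b$. Lemma 3.5 then bounds $J_n(y_n+1)$ below, and Lemma 3.4 bounds $O_n(y_n+1)$ above. Finally, Lemma 3.3 and (8) give $O_n(y_n)\le CO_n(y_n+1)$.

For coverage, it suffices by (5) to show that $BF_n(\theta)\to0$ almost surely. Split the integral defining it at a ball $V$ about $\theta$. The part outside $V$ tends to 0, by the uniform convergence of $\{\ell_n(u)-\ell_n(\theta)\}/n$. The part inside is a nonnegative martingale with initial value $\pi_\theta(V)$. By (V), the probability that $\limsup BF_n(\theta)>\eta$ is at most $\pi_\theta(V)/\eta$. Let $V$ shrink to $\{\theta\}$, which has $\pi_\theta$-measure zero.

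(b) Put $a_n=F(n^{-d})$. This sequence is nondecreasing, with $1\le a_n\le n^d$. The substitution $t=x^{-d}$ shows that $I(\mathcal S)=\infty$ implies $\sum\varphi(a_n)/n=\infty$. Let

$$b_n=1+\sum_{k\le n}\varphi(a_k)/k .$$

Then $b_n\uparrow\infty$ and $b_n\le2+\log n$. By the Abel–Dini theorem, $\sum\varphi(a_n)/(nb_n)=\infty$.

The function $y^{1-d/2}e^y$ increases for $y\ge d$. For large $n$, define $y_n\ge d$ by

$$y_n^{1-d/2}e^{y_n}=a_nb_n,$$

and put $y_n=d$ for the remaining $n$. Then $y_n$ is nondecreasing and $y_n=O(\log n)$. For $y=y_n$ and large $n$ we have $w/y\ge n^{-d}$, so Lemma 3.3 gives

$$O_n(y_n)\le Cy_n^{d/2-1}e^{-y_n}a_n=C/b_n\to0 .$$

On the other hand, $a_n\le y_n^{1-d/2}e^{y_n}\le e^{2y_n-1}$. Therefore

$$y_n^{d/2}e^{-y_n}=\frac{y_n}{a_nb_n}\ge\frac{\varphi(a_n)}{2b_n}.$$

By Lemma 3.6, $\theta\notin B_n(y_n)$ infinitely often. □

PROOF OF THEOREM 3.7:

Sufficiency is Theorem 3.2(a). For necessity, Lemma 3.6 gives $\sum y_n^{d/2}e^{-y_n}/n<\infty$, and hence $y_n\to\infty$. For large $n$, replace $y_n$ by $\min(y_n,2\log\log n)$. The sum still converges, and it suffices to prove immunity for these smaller regions.

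Put $a_n=y_n^{1-d/2}e^{y_n}$. From some $n_0$ on, $a_n$ is nondecreasing and $1\le a_n\le(\log n)^3$. Define

$$G(t)=a_n\quad\text{for }(n+1)^{-2d}<t\le n^{-2d},\ n\ge n_0,$$

and $G(t)=1$ for $n_0^{-2d}<t\le1$. Then $G$ is nonincreasing and $G(t)\le C\{1+\log(1/t)\}^3$. Let $Z=\int_0^1G$, so that $1\le Z<\infty$. Let $\mathcal S$ be the set of all densities with decreasing rearrangement $G/Z$.

Since $F\ge\max(1,G/Z)$, we have $\varphi(F)\le Z\varphi(G)$. Also $\varphi(a_n)\le2y_n/a_n=2y_n^{d/2}e^{-y_n}$. Thus

$$I(\mathcal S)\le C+C\sum_ny_n^{d/2}e^{-y_n}/n<\infty .$$

Finally,

$$F(t)\le\frac1t\int_0^tG\le G(t^2)+\frac1t\int_0^{t^2}G\le G(t^2)+C ,$$

so $F(n^{-d})\le a_n+C$. As in the proof of Theorem 3.2(b), Lemma 3.3 gives $O_n(y_n)\le CF(n^{-d})/a_n$, which is bounded. □
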